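\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\Mat}{Mat}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\agr}{agr}
\DeclareMathOperator{\poly}{poly}

\begin{document}
\title{The List Decoding Exponent of Hyperderivative Reed-Solomon Codes in Large Characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Hyperderivative Reed-Solomon (HRS) code over a field $\F_q$ of characteristic $p$ records $s$ Taylor coefficients of a polynomial of degree less than $t$ at each of $r$ points. Let $n=rs$. When $t/p$ is bounded, these codes are known to be list decodable from $n-t-\eps n$ errors in the NRT metric in time $n^{\exp(O(\log(2s)/\eps))}\poly(\log q)$. Under the same hypothesis, we give a deterministic decoder for which the exponent of $n$ is $O(\eps^{-2}(s+1)^{1/(\eps s)})$. This is polynomial in $1/\eps$ as soon as $s\ge1/\eps$. For $s\geq\eps^{-1}\ln(2/\eps)$ the exponent is $O(1/\eps)$, which previously required $s$ of order $\eps^{-2}$. We also prove that the least exponent $\Lambda\ge1$ for which the list size is at most $n^{\Lambda}$, for all lengths and all fields with $p\ge t$, equals $(s+1)^{1/(\eps s)}$ up to a factor $O(\eps^{-2})$.
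\end{abstract}

\section{Introduction}

Throughout, $\F_q$ denotes the field with $q$ elements and $p$ is its characteristic. A code of minimum distance $d$ determines the transmitted codeword only as long as the error has weight less than $d/2$. For heavier errors one asks for the list of all codewords near the received word. One then wants to know how large the radius can be, and how the length of the list and the time needed to find it grow as the radius approaches its limit.

The model case is a Reed-Solomon (RS) code of length $n$ and dimension $t$ under the Hamming metric. The Welch-Berlekamp algorithm~\cite{WB} corrects $\lfloor(n-t)/2\rfloor$ errors, and the Guruswami-Sudan algorithm~\cite{GS} reaches the radius $n-\sqrt{nt}$. In large characteristic, Brakensiek, Chen, Putterman, Zhang and Zheng~\cite{BCPZZ} recently reached $n-t-\eps n$ for every fixed $\eps>0$. They interpolate a differential equation in derivatives of the message that were never transmitted. Their method was developed further by Jeronimo~\cite{Jer} and by Harsha, Kumar and Saptharishi~\cite{HKS}. Related work of Naskr\k{e}cki and of Dao, Kominers and Thaler is described in~\cite[Section~I-B]{LGZ}.

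The Niederreiter-Rosenbloom-Tsfasman (NRT) metric~\cite{Nie,RT} is a metric on $s\times r$ matrices in which a column counts as correct only down to its first wrong entry. The analogues of RS codes for this metric are the Hyperderivative Reed-Solomon (HRS) codes. An HRS code of length $n=rs$ and dimension $t$ has minimum distance $n-t+1$~\cite{RT,Skr}.

\begin{definition}
Let $0<\eps<1$ and $1\le t\le(1-\eps)n$. To \emph{list decode an HRS code at gap $\eps$} is to find all codewords within NRT distance $\lfloor n-t-\eps n\rfloor$ of a given matrix.
\end{definition}

Gu and Zhang~\cite{GZ} gave a Welch-Berlekamp algorithm which corrects $\lfloor(n-t)/2\rfloor$ NRT errors in time $O(n^3)$. List decoding beyond half the distance in this metric goes back to Nielsen~\cite{Nielsen}. The strongest result so far is due to Lei, Gu and Zhang~\cite[Theorems~1.1, 1.2 and~8.1]{LGZ}. For bounded $t/p$ they decode at gap $\eps$ deterministically in time
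\[
n^{\exp(O(\log(2s)/\eps))}\poly(\log q).
\]
For $s\ge s_0:=\lceil4\lceil4/\eps\rceil/\eps\rceil\approx16/\eps^2$ they use a linear differential equation instead, and the exponent of $n$ drops to $O(1/\eps)$. Thus the known bound on the exponent increases with $s$ until $s$ reaches the order $\eps^{-2}$.

We show that the exponent is governed by a quantity which decreases rapidly with $s$. Put
\begin{equation}\label{eq:gamma}
\Gamma=(s+1)^{1/(\eps s)},\qquad \kappa=\eps^{-1}\,\Gamma\,(1+\ln\Gamma)\le2\eps^{-2}\Gamma .
\end{equation}
Our main result, Theorem~\ref{thm:main}, is a deterministic algorithm which list decodes every HRS code at gap $\eps$ in time
\[
n^{O(\kappa\lceil t/p\rceil)}\poly(\log q),
\]
with an absolute implied constant. Up to an additive $O(\log(2/\eps))$, this divides the logarithm of the exponent in~\cite{LGZ} by $s$; see Table~\ref{tab}. For instance, for $s\geq2$ and $p\ge t$, the radius $n-t-r$ is reached with exponent $O(s^2\log s)$ in place of $\exp(O(s\log s))$.

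\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Number of rows & Lei, Gu and Zhang~\cite{LGZ} & Theorem~\ref{thm:main}\\
\midrule
any $s$ & $\exp(O(\eps^{-1}\log(2s)))$ & $O(\eps^{-2}(s+1)^{1/(\eps s)})$\\
$\eps^{-1}\le s<s_0$ & $\exp(O(\eps^{-1}\log(2/\eps)))$ & $O(\eps^{-2}\log(2/\eps))$\\
$\eps^{-1}\ln(2/\eps)\le s<s_0$ & $\exp(O(\eps^{-1}\log(2/\eps)))$ & $O(\eps^{-1})$\\
$s\ge s_0$ & $O(\eps^{-1})$ & $O(\eps^{-1})$\\
\bottomrule
\end{tabular}
\caption{The exponent of $n$ in the running time at gap $\eps$, for $p\ge t$.}\label{tab}
\end{table}

As in~\cite{LGZ}, the time is polynomial for fixed $\eps$ when $t/p$ is bounded. Our exponent also bounds the list size, although for $s\ge s_0$ and $p\ge t$ the bound $\lceil4/\eps\rceil$ of~\cite{LGZ} is better. A corrupted column has NRT weight at most $s$, so the result also applies to univariate multiplicity codes under the column Hamming metric. There the decoders of Kopparty~\cite{Kop} and of Guruswami and Wang~\cite{GW} take $s$ of order $\eps^{-2}$.

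The quantity $\Gamma$ cannot be avoided. Let $\Lambda(\eps,s)$ be the least $\Lambda\ge1$ such that every HRS code with $s$ rows and $p\ge t$, of any length $n$, has lists of size at most $n^{\Lambda}$ at gap $\eps$. Theorem~\ref{thm:exponent} states that
\[
\eps^2\Gamma/48\le\Lambda(\eps,s)\le O(\eps^{-2}\Gamma).
\]
The lower bound uses codes of length comparable to $\Gamma$. It does not exclude a bound $C(\eps,s)\,n^{O(1)}$ with a large constant $C(\eps,s)$.

Our decoder follows the plan of earlier work. Hidden derivatives, and monomials bounded in both ordinary and weighted degree, come from~\cite{BCPZZ,HKS}. From~\cite{LGZ} we take the requirement that a correct prefix produce a zero of order proportional to its length, and the recovery of messages from zero patterns. The Taylor recursion is Kopparty's~\cite{Kop}. The new part is the count of interpolation conditions in Lemmas~\ref{lem:count} and~\ref{lem:admissible}. We impose one divisibility condition shared by all prefix lengths, after which each individual length needs few further equations. An exact average over the two degree bounds then shows that the main cost of a column is proportional to $\ln(s+1)$, while its share of the gap is $\eps s$.

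Section~2 fixes notation. Section~3 presents the algorithm and proves the main theorem. Section~4 proves the lower bound, and Section~5 concludes.

\section{Preliminaries and Notation}

We write $\mathbb{N}=\{0,1,2,\dots\}$, $[k]=\{1,\dots,k\}$ and $x_+=\max\{x,0\}$. Time is measured in bit operations, with $\F_q$ given in a standard representation. All constants implied by $O(\cdot)$ are absolute.

\subsection{Hyperderivatives}

Let $\mathcal{P}(t-1)$ be the set of polynomials over $\F_q$ of degree less than $t$.

\begin{definition}
The hyperderivatives $\partial^{(k)}f$ of a polynomial $f$ are defined by
\[
f(X+T)=\sum_{k\ge0}\partial^{(k)}f(X)\,T^k .
\]
\end{definition}

The definition gives at once
\begin{equation}\label{eq:leibniz}
\partial^{(k)}(X-\alpha)^a=\binom ak(X-\alpha)^{a-k},\qquad
\partial^{(k)}(fg)=\sum_{l=0}^k\partial^{(k-l)}f\cdot\partial^{(l)}g .
\end{equation}
Let $\nu_f(\alpha)$ be the order of vanishing of $f$ at $\alpha$, with $\nu_0(\alpha)=\infty$. Then $\nu_f(\alpha)\ge a$ if and only if $\partial^{(k)}f(\alpha)=0$ for all $k<a$.

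\subsection{The NRT Metric}

A nonzero column of length $s$ whose first nonzero entry lies in row $i$ has NRT weight $s-i+1$. The zero column has weight $0$. The weight $\omega_N$ of a matrix in $\Mat_{s\times r}(\F_q)$ is the sum of the weights of its columns, and $d_N(\boldsymbol x,\boldsymbol y)=\omega_N(\boldsymbol x-\boldsymbol y)$.

\subsection{Hyperderivative Reed-Solomon Codes}

Let $\mathcal A=(\alpha_1,\dots,\alpha_r)$ consist of distinct elements of $\F_q$, and let $n=rs$. For $f\in\F_q[X]$ put
\[
EV_{\mathcal A}(f)=\bigl(\partial^{(i-1)}f(\alpha_j)\bigr)_{i\in[s],\,j\in[r]}.
\]
The HRS code of dimension $t\le n$ is $EV_{\mathcal A}(\mathcal P(t-1))$. One may also multiply each entry by a fixed nonzero scalar. This is an NRT isometry, so we omit such multipliers. We do not assume $s\le p$.

Fix a received word $\boldsymbol y=(y_{i,j})$. By the Chinese remainder theorem there is a unique $H\in\mathcal P(n-1)$ with $EV_{\mathcal A}(H)=\boldsymbol y$. The length of the correct prefix of $EV_{\mathcal A}(f)$ in column $j$ is
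\[
a_j(f)=\min\{s,\nu_{f-H}(\alpha_j)\}.
\]
With $\agr(f)=\sum_ja_j(f)$ we have $d_N(EV_{\mathcal A}(f),\boldsymbol y)=n-\agr(f)$.

\begin{lemma}\label{lem:remainder}
Let $f\in\mathcal P(t-1)$, and let $0\le a_j\le a_j(f)$ be integers with $\sum_ja_j\ge t$. Then $f$ is the remainder of $H$ modulo $\prod_j(X-\alpha_j)^{a_j}$.
\end{lemma}
\begin{proof}
The product divides $H-f$, and its degree exceeds that of $f$.
\end{proof}

\section{The List Decoding Algorithm of NRT HRS Codes}

Let $e=\lfloor n-t-\eps n\rfloor\geq 0$ be the decoding radius and let $A=n-e$. Since $\kappa$ decreases as $\eps$ grows, we may increase $\eps$ so that $\eps n=A-t$ is an integer. We still have $0<\eps<1$, and $n\ge2$. Note that
\begin{equation}\label{eq:entropy}
\Gamma^{\eps n}=(s+1)^r .
\end{equation}
Put
\[
h=\lceil1/\eps\rceil\ge2,\qquad m=55\,h\lceil\Gamma\rceil,\qquad\rho=1-\frac1m .
\]
Let $\lambda$ be the least integer with $(s+1)\rho^\lambda\le1$. Then $1\le\lambda\le m\ln(s+1)+1$.

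For $b=(b_0,\dots,b_m)\in\mathbb N^{m+1}$ write $|b|=\sum_kb_k$, $\wt(b)=\sum_kkb_k$ and $Y^b=\prod_kY_k^{b_k}$. For $D,W,u,v\in\mathbb N$ define
\[
\B(D,W)=\{b\in\mathbb N^{m+1}:|b|\le D,\ \wt(b)\le W\},\qquad
\varphi(u,v)=su+(\lambda-v)_++s(v-\lambda)_+ .
\]
We call the pair $(D,W)$ \emph{admissible} if
\begin{equation}\label{eq:admissible}
\sum_{b\in\B(D,W)}\varphi\bigl(D-|b|,\,W-\wt(b)\bigr)<\eps sD\,|\B(D,W)| .
\end{equation}

Given such a pair, write $\B=\B(D,W)$. We look for a polynomial
\begin{equation}\label{eq:Q}
Q=\sum_{b\in\B}Q_b(X)Y^b,\qquad\deg Q_b<DA-|b|(t-1),
\end{equation}
and we write $Q[f]=Q(X,f,\partial^{(1)}f,\dots,\partial^{(m)}f)$. The set $\B$ is closed under decreasing coordinates. So there are polynomials $C_b$, depending linearly on $Q$, such that
\begin{equation}\label{eq:shift}
Q\bigl(X,\partial^{(0)}H+Z_0,\dots,\partial^{(m)}H+Z_m\bigr)=\sum_{b\in\B}C_b(X)Z^b .
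\end{equation}
For each $j\in[r]$, with $x=X-\alpha_j$, we impose two conditions.
\begin{itemize}
\item[(I)] For every $b\in\B$, the polynomial $C_b$ is divisible by $x^{\,s(D-|b|)+(\lambda-W+\wt(b))_+}$.
\item[(II)] For every $a\in[s]$, the substitution
\begin{equation}\label{eq:subst}
Z_k=\sum_{l=(k-a)_+}^{k}\binom a{k-l}x^{a-k+l}\,U_l\qquad(0\le k\le m)
\end{equation}
turns~\eqref{eq:shift} into a multiple of $x^{aD}$ in $\F_q[x,U_0,\dots,U_m]$.
\end{itemize}
Both are systems of homogeneous linear equations in the coefficients of $Q$. The decoder is Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{$\mathcal A$, $s$, $t$, a radius $0\le e<n-t$, and $\boldsymbol y\in\Mat_{s\times r}(\F_q)$}
\KwOut{All $f\in\mathcal P(t-1)$ with $d_N(EV_{\mathcal A}(f),\boldsymbol y)\le e$}
Compute $H$, $m$, $\lambda$, and an admissible pair $(D,W)$ with $D$ minimal\;
\eIf{$\min\{p,t\}\le\max\{m,D\}$}{
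$\mathcal S\leftarrow\{(a_1,\dots,a_r)\in\{0,\dots,s\}^r:\sum_ja_j=t\}$\;
}{
Find $Q\ne0$ of the form~\eqref{eq:Q} satisfying (I) and (II) for all $j\in[r]$\;
Compute from $Q$ the set $\mathcal S$ of Lemma~\ref{lem:solve}\;
}
\ForEach{$(a_1,\dots,a_r)\in\mathcal S$}{
$f\leftarrow H\bmod\prod_j(X-\alpha_j)^{a_j}$\;
Add $f$ to the output set if $\deg f<t$ and $d_N(EV_{\mathcal A}(f),\boldsymbol y)\le e$\;
}
\caption{List decoding of NRT HRS codes}\label{alg}
\end{algorithm}

The following example explains the conditions and the size of the parameters.

\begin{example}\rm
Conditions (I) and (II) make sense for any $m,\lambda,D,W\in\mathbb N$. Take $m=\lambda=W=0$ and $D=1$, so that $Q=Q_0+Q_1Y_0$. Condition (I) says that $(X-\alpha_j)^s$ divides $Q_0+Q_1H$, and (II) follows from it. This is the key equation of~\cite{GZ}. It has $n$ equations in $2A-t+1$ unknowns, so it has a nonzero solution when $e<(n-t+1)/2$.

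Now take $\eps=1/100$. For $s=1$, $10$ and $100$, the value of $\Gamma$ is $2^{100}$, $11^{10}$ and $101$ respectively. For $s=1000$ it is less than $2$. The threshold $s_0$ of~\cite{LGZ} is $160000$.
\end{example}

We turn to correctness. The first two lemmas show that $Q$ exists and that every polynomial in the list solves the equation $Q[f]=0$.

\begin{lemma}\label{lem:count}
If $(D,W)$ is admissible, then some nonzero $Q$ of the form~\eqref{eq:Q} satisfies {\rm(I)} and {\rm(II)} for all $j\in[r]$. For every such $Q$, we have $Q[f]=0$ whenever $f\in\mathcal P(t-1)$ and $\agr(f)\ge A$.
\end{lemma}
\begin{proof}
Fix $j$ and let $x=X-\alpha_j$. Condition (I) consists of
\[
\sum_{b\in\B}\Bigl(s(D-|b|)+(\lambda-W+\wt(b))_+\Bigr)
\]
linear equations. Assume that they hold, and fix $a\in[s]$. Under~\eqref{eq:subst}, the monomial $Z^b$ becomes an $\F_q$-linear combination of monomials
\[
x^{\,a|b|-\wt(b)+\wt(c)}\,U^c\qquad\text{with }|c|=|b|\text{ and }\wt(c)\le\wt(b).
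\]
In particular $c\in\B$. By (I) and $a\le s$, the contribution of $C_bZ^b$ to the coefficient of $U^c$ has order in $x$ at least
\[
s(D-|b|)+\lambda-W+\wt(b)+a|b|-\wt(b)+\wt(c)\ \ge\ aD-\bigl(W-\wt(c)-\lambda\bigr).
\]
The right side does not depend on $b$. Hence at most $(W-\wt(c)-\lambda)_+$ further equations make the coefficient of $U^c$ divisible by $x^{aD}$. Summing over $c\in\B$, $a\in[s]$ and $j\in[r]$, we find that all the conditions together have rank at most
\[
r\sum_{b\in\B}\varphi\bigl(D-|b|,W-\wt(b)\bigr)<\eps nD|\B| .
\]
The number of unknowns in~\eqref{eq:Q} is
\[
\sum_{b\in\B}\bigl(DA-|b|(t-1)\bigr)\ge D(A-t)|\B|=\eps nD|\B| .
\]
So there is a nonzero solution.

Now let $f\in\mathcal P(t-1)$ with $\agr(f)\ge A$, and suppose $a=a_j(f)\ge1$. Write $f-H=x^ag$. By~\eqref{eq:leibniz}, setting $U_l=\partial^{(l)}g$ in~\eqref{eq:subst} gives $Z_k=\partial^{(k)}(f-H)$, and then~\eqref{eq:shift} becomes $Q[f]$. By (II), $(X-\alpha_j)^{Da_j(f)}$ divides $Q[f]$. This is trivially true when $a_j(f)=0$. Thus $Q[f]$ is divisible by a polynomial of degree at least $DA$. Since $\deg Q[f]<DA$ by~\eqref{eq:Q}, we get $Q[f]=0$.
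\end{proof}

\begin{lemma}\label{lem:admissible}
There is an admissible pair with $D\le2m(6+\ln\Gamma)$. Every admissible pair satisfies $D\ge1$ and $W\le(m+1)D+\lambda$.
\end{lemma}
\begin{proof}
For $k\ge1$, let $\mathcal G_k$ be the geometric distribution which gives $i\in\mathbb N$ the probability $(1-\rho^k)\rho^{ki}$. Let $\mu_k$ and $\sigma_k^2$ be its mean and variance. We have
\begin{equation}\label{eq:moments}
\frac mk-1\le\mu_k=\frac{\rho^k}{1-\rho^k}\le\frac mk,\qquad
\sigma_k^2=\frac{\rho^k}{(1-\rho^k)^2}\le\frac{m^2}{k^2}.
\end{equation}
These follow from $1-\rho^k\le k/m$, from $\rho^{-k}\ge1+k/m$, and from $\rho^{-k/2}-\rho^{k/2}\ge-k\ln\rho\ge k/m$.

Choose independently $b_k\sim\mathcal G_{h+k}$ for $0\le k\le m$, $u\sim\mathcal G_h$ and $v\sim\mathcal G_1$. Define the random pair
\[
D=|b|+u,\qquad W=\wt(b)+v .
\]
The probability of an outcome $(b,u,v)$ is proportional to $\rho^{hD+W}$. So, conditionally on $(D,W)$, the vector $b$ is uniform on $\B(D,W)$. It follows that a value of $(D,W)$ is admissible exactly when the conditional expectation of $\eps sD-\varphi(u,v)$ is positive.

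We first estimate $\E\varphi(u,v)$. We have $\E v=m-1$ and $\E(v-\lambda)_+=\rho^\lambda(m-1)$. Since $(\lambda-v)_+=\lambda-v+(v-\lambda)_+$, the choice of $\lambda$ gives
\[
\E\bigl[(\lambda-v)_++s(v-\lambda)_+\bigr]=\lambda-(m-1)\bigl(1-(s+1)\rho^\lambda\bigr)\le\lambda .
\]
Also $\E u\le m/h\le\eps m$, $\ln(s+1)=\eps s\ln\Gamma$ and $\eps sm>1$. Therefore
\begin{equation}\label{eq:cost}
\E\varphi(u,v)\le\eps sm+m\ln(s+1)+1<\eps sm\,(2+\ln\Gamma).
\end{equation}

Next we estimate $D$. Let $L=\ln(1+m/h)=\ln(1+55\lceil\Gamma\rceil)$. Since $\ln55>4$ and $\ln111<5$, we have $4+\ln\Gamma\le L\le5+\ln\Gamma$. The mean of $D$ is $\mu=\mu_h+\sum_{k=h}^{h+m}\mu_k$. By~\eqref{eq:moments} and $h\ge2$,
\[
\mu\ge\sum_{k=h}^{h+m-1}\Bigl(\frac mk-1\Bigr)\ge m(L-1),\qquad
\mu\le\frac{2m}h+\sum_{k=h+1}^{h+m}\frac mk\le m(L+1).
\]
The variance of $D$ is at most $m^2\bigl(\frac14+\sum_{k\ge2}k^{-2}\bigr)<m^2$. Let $\mathbf 1$ be the indicator of the event $D\le2\mu$. Outside this event $D<2(D-\mu)$, so
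\[
\E[(1-\mathbf 1)D]\le2\,\E(D-\mu)_+=\E|D-\mu|\le m .
\]
Hence $\E[\mathbf 1D]\ge m(L-2)\ge m(2+\ln\Gamma)$. As $\varphi\ge0$, this and~\eqref{eq:cost} give
\[
\E\bigl[\mathbf 1\cdot(\eps sD-\varphi(u,v))\bigr]>0 .
\]
So some pair with $D\le2\mu\le2m(6+\ln\Gamma)$ is admissible.

Finally, the left side of~\eqref{eq:admissible} is nonnegative, which forces $D\ge1$. Since $\wt(b)\le mD$, each of its terms is at least $s(W-mD-\lambda)$, which forces $W-mD-\lambda<\eps D$.
\end{proof}

It remains to extract the list from $Q$. To preserve the gain, the exponent of $n$ in this step must be linear in $m$. The next lemma provides this without factoring polynomials over $\F_q$. Its proof uses the deformation behind Canny's generalised characteristic polynomial~\cite{Canny}.

\begin{lemma}\label{lem:patterns}
Let $K$ be a finite field, let $d,\Delta\ge1$, and let $G_1,\dots,G_M\in K[Z_1,\dots,Z_d]$ have degree at most $\Delta$. For $z\in K^d$ put $J(z)=\{j:G_j(z)=0\}$. Call $z$ \emph{regular} if the gradients $\nabla G_j(z)$, $j\in J(z)$, span $K^d$. Then one can compute deterministically, in time $(2M\Delta)^{O(d)}\poly(\log|K|)$, a family of at most $M^d(\Delta+1)^d$ subsets of $[M]$ which contains $J(z)$ for every regular $z$.
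\end{lemma}
\begin{proof}
We run through all choices of $d$ of the polynomials. After renumbering, it suffices to list at most $B=(\Delta+1)^d$ sets which include $J(z)$ whenever $G_1,\dots,G_d$ vanish at $z$ and have independent gradients there.

Let $\tau$ be an indeterminate, and let $\Omega$ be an algebraic closure of $K((\tau))$ with its $\tau$-adic valuation $\operatorname{val}$. Consider the algebra
\[
R=K(\tau)[Z_1,\dots,Z_d]\big/\bigl(Z_l^{\Delta+1}-\tau^{-1}G_l:\ l\in[d]\bigr).
\]
In a graded monomial order the generators have the pairwise coprime leading terms $Z_l^{\Delta+1}$, so they form a Gr\"obner basis. The $B$ monomials with all exponents at most $\Delta$ are therefore a basis of $R$. The multiplication maps by $Z_1,\dots,Z_d$ commute, so they can be triangularised simultaneously over $\Omega$. Let $\beta_1,\dots,\beta_B\in\Omega^d$ be the resulting tuples of diagonal entries. Multiplication by a polynomial $F$ then has characteristic polynomial $\prod_i(T-F(\beta_i))$. Every common zero of the generators is one of the $\beta_i$, since it defines a one-dimensional quotient of $R\otimes\Omega$. Put
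\[
J_i=\{j\in[M]:\operatorname{val}(G_j(\beta_i))>0\}.
\]
If $z$ is as above, Hensel's lemma gives a solution $\beta\in K[[\tau]]^d$ of the system $G_l=\tau Z_l^{\Delta+1}$, $l\in[d]$, with $\beta\equiv z\pmod\tau$. Then $\beta=\beta_i$ for some $i$, and $J_i=J(z)$. So it suffices to compute the sets $J_i$.

For any given $J\subseteq[M]$ we can compute $N(J)=|\{i:J\subseteq J_i\}|$, as follows. Let $w$ be a new indeterminate and let $F_J=\sum_{j\in J}w^jG_j$. Extend $\operatorname{val}$ to $\Omega(w)$ by giving a polynomial in $w$ the least valuation of its coefficients. Then $J\subseteq J_i$ if and only if $\operatorname{val}(F_J(\beta_i))>0$. Let
\[
\chi_J(T)=\prod_i\bigl(T-F_J(\beta_i)\bigr).
\]
Scale each factor so that the least valuation of its coefficients is $0$, and reduce it to the residue field. It becomes $T$ if $J\subseteq J_i$, and a polynomial with nonzero constant term otherwise. Hence $N(J)$ is the least $k$ such that the coefficient of $T^k$ has minimal valuation among the coefficients of $\chi_J$.

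To compute $\chi_J$, we tabulate the normal forms in $R$ of the at most $(9\Delta)^d$ monomials of degree at most $(d+1)\Delta$, in order of increasing degree. Each use of a relation lowers the degree and introduces one factor $\tau^{-1}$. So the matrix of multiplication by $F_J$ has entries in $K[\tau^{-1},w]$, of degree at most $(d+1)\Delta$ in $\tau^{-1}$ and at most $M$ in $w$. Berkowitz's division-free algorithm~\cite{Ber} gives its characteristic polynomial with $(2M\Delta)^{O(d)}$ operations in $K$.

Finally, let $N_k(J)=|\{i:J_i\cap[k]=J\}|$. This function is nonzero on at most $B$ sets, and $N_0(\emptyset)=B$. Suppose that $N_k$ is known. For $J$ in its support,
\[
N(J\cup\{k+1\})=\sum_{J'\supseteq J,\ N_k(J')>0}N_{k+1}(J'\cup\{k+1\}).
\]
These equations determine the numbers $N_{k+1}(J\cup\{k+1\})$ in order of decreasing $|J|$. Then $N_{k+1}(J)=N_k(J)-N_{k+1}(J\cup\{k+1\})$, and $N_{k+1}$ vanishes on all other sets. After at most $MB$ evaluations of $N$ we know the support of $N_M$, which is $\{J_1,\dots,J_B\}$.
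\end{proof}

\begin{lemma}\label{lem:solve}
Suppose that $\max\{m,D\}<\min\{p,t\}$, and let $Q\ne0$ have the form~\eqref{eq:Q}. In time $n^{O(m\lceil t/p\rceil)}\poly(\log q)$ one can compute deterministically a set $\mathcal S\subseteq\{0,\dots,s\}^r$ of size $n^{O(m\lceil t/p\rceil)}$ which contains $(a_1(f),\dots,a_r(f))$ for every $f\in\mathcal P(t-1)$ with $Q[f]=0$ and $\agr(f)\ge t$.
\end{lemma}
\begin{proof}
Let $f$ be such a polynomial.

\emph{Step 1: a nonsingular point.} Starting from $Q$, differentiate repeatedly with respect to the variable $Y_k$ of largest index which still occurs. Since $D<p$, none of these derivatives is zero. After at most $D$ steps we reach a nonzero polynomial in $X$ alone. So the chain has consecutive members $P\in\F_q[X,Y_0,\dots,Y_k]$ and $S=\partial P/\partial Y_k$ with $P[f]=0$ and $S[f]\ne0$. By~\eqref{eq:Q}, $\deg S[f]<Dn$.

Let $K=\F_q$ if $q\ge Dn$. Otherwise construct by exhaustive search an extension $K$ with $Dn\le|K|\le(Dn)^2$. Fix $Dn$ elements of $K$. One of them, say $\xi$, satisfies $S[f](\xi)\ne0$. We run through all of the at most $D^2n$ choices of $(P,\xi)$, and we now consider a choice which is correct for $f$.

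\emph{Step 2: a parametrisation.} Write $x=X-\xi$ and $f=\sum_{l<t}c_lx^l$. For $1\le i<t-k$, the coefficient of $x^i$ in $P[f]=0$ gives
\begin{equation}\label{eq:recursion}
\binom{k+i}k\,S(\xi,c_0,\dots,c_k)\,c_{k+i}+R_i(c_0,\dots,c_{k+i-1})=0 .
\end{equation}
Here $R_i$ is a polynomial of degree at most $D$ which depends only on $P$ and $\xi$. In each of $f,\partial^{(1)}f,\dots,\partial^{(k)}f$, the coefficient $c_l$ occurs with a power of $x$ of exponent at least $(l-k)_+$. Hence every monomial of $R_i$ has weight at most $i$, if $c_l$ is given the weight $(l-k)_+$.

Call an index $0\le l<t$ \emph{free} if $l=k$ or $(l\bmod p)<k$. There are at most $m\lceil t/p\rceil+1$ free indices, and they include $0,\dots,k$. For every other index, $\binom lk\ne0$ in $\F_q$ by Lucas's theorem. Take a variable $Z_l$ for each free $l$ and one further variable $Z_*$, so $d\le m\lceil t/p\rceil+2$ variables in all. Define $\psi_l=Z_l$ for free $l$, and
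\[
\psi_{k+i}=-\binom{k+i}k^{-1}Z_*\,R_i(\psi_0,\dots,\psi_{k+i-1})
\]
for the other indices. Let $z\in K^d$ be the point with $z_l=c_l$ for free $l$ and $z_*=1/S(\xi,c_0,\dots,c_k)$. By~\eqref{eq:recursion}, $\psi_l(z)=c_l$ for all $l<t$.

We claim that $\deg\psi_{k+i}\le(D+1)(2i-1)$ for $i\ge1$. This is clear if $k+i$ is free. Otherwise consider a monomial of $R_i$. It has at most $D$ factors of index at most $k$. Its other factors have indices $k+i_1,\dots,k+i_g$, with $1\le i_\nu<i$ and $\sum_\nu i_\nu\le i$. In each of the cases $g=0$, $g=1$ and $g\ge2$ we have $\sum_\nu(2i_\nu-1)\le2i-2$. By induction $\deg\psi_{k+i}\le1+D+(D+1)(2i-2)$, which proves the claim.

Thus all $\psi_l$ have degree at most $\Delta=2n^2$. They can be computed with $n^{O(m\lceil t/p\rceil)}$ field operations without expanding $R_i$, because $R_i(\psi_0,\dots,\psi_{k+i-1})$ is the coefficient of $x^i$ in $P[\sum_{l<k+i}\psi_lx^l]$.

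\emph{Step 3: the matching entries.} Put $\Psi=\sum_{l<t}\psi_l\,(X-\xi)^l$. Consider the following $n+1$ polynomials in the $d$ variables, each of degree at most $\Delta$:
\[
G_*=Z_*S(\xi,Z_0,\dots,Z_k)-1,\qquad
G_{i,j}=\partial^{(i-1)}\Psi(\alpha_j)-y_{i,j}\quad(i\in[s],\ j\in[r]).
\]
We have $G_*(z)=0$. Moreover, $G_{i,j}(z)=0$ exactly when $EV_{\mathcal A}(f)$ and $\boldsymbol y$ agree in position $(i,j)$.

We show that $z$ is regular. Let $\delta\in K^d$ be orthogonal to the gradients at $z$ of all those polynomials above which vanish at $z$. Put
\[
\dot f=\sum_{l<t}\bigl(\nabla\psi_l(z)\cdot\delta\bigr)(X-\xi)^l .
\]
Then $\partial^{(i-1)}\dot f(\alpha_j)=\nabla G_{i,j}(z)\cdot\delta=0$ for $i\le a_j(f)$. Since $\deg\dot f<t\le\agr(f)$, we get $\dot f=0$. Hence $\delta_l=0$ for all free $l$. Now $0=\nabla G_*(z)\cdot\delta=S(\xi,c_0,\dots,c_k)\,\delta_*$ gives $\delta_*=0$. So $\delta=0$, and $z$ is regular.

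Lemma~\ref{lem:patterns} therefore lists $n^{O(d)}$ sets, one of which records exactly the positions where $EV_{\mathcal A}(f)$ agrees with $\boldsymbol y$. For each listed set, we find the longest prefix of each column that it contains, and we put the vector of these lengths into $\mathcal S$.
\end{proof}

We can now check the algorithm as a whole. Let $f\in\mathcal P(t-1)$ have $\agr(f)\ge A$. In the first branch, $\mathcal S$ contains a vector with sum $t$ and with $a_j\le a_j(f)$ for all $j$. In the second branch, $\mathcal S$ contains $(a_1(f),\dots,a_r(f))$ by Lemmas~\ref{lem:count} and~\ref{lem:solve}. In both cases $f$ is output, by Lemma~\ref{lem:remainder}. The last test excludes all other polynomials.

For the running time, Lemma~\ref{lem:admissible} gives $\max\{m,D\}=O(\kappa)$. The number of vectors $b$ with given $|b|$ and $\wt(b)$ can be found by dynamic programming, so the first line takes time $\poly(\kappa,n,\log q)$. In the first branch we have $t\le\max\{m,D\}\lceil t/p\rceil$, and hence $|\mathcal S|\le r^t\le n^{O(\kappa\lceil t/p\rceil)}$. In the second branch we have $m,D<n$ and $|\B|\le(D+1)^{m+1}\le n^{m+1}$. The linear system can then be written down and solved with $n^{O(m)}$ field operations, and Lemma~\ref{lem:solve} bounds the remaining work. Each element of $\mathcal S$ gives at most one output. This proves the main theorem.

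\begin{theorem}\label{thm:main}
Let $0<\eps<1$, $n=rs$ and $1\le t\le(1-\eps)n$. Let $\mathcal A$ consist of any $r$ distinct elements of a finite field $\F_q$ of characteristic $p$. Put
\[
\Gamma=(s+1)^{1/(\eps s)},\qquad\kappa=\eps^{-1}\Gamma(1+\ln\Gamma).
\]
For every $\boldsymbol y\in\Mat_{s\times r}(\F_q)$, Algorithm~\ref{alg} with $e=\lfloor n-t-\eps n\rfloor$ outputs exactly the polynomials $f\in\mathcal P(t-1)$ with $d_N(EV_{\mathcal A}(f),\boldsymbol y)\le e$. There are at most $n^{O(\kappa\lceil t/p\rceil)}$ of them. The algorithm is deterministic and runs in time $n^{O(\kappa\lceil t/p\rceil)}\poly(\log q)$. The implied constants are absolute.
\end{theorem}

\begin{corollary}\label{cor:ranges}
Let $p\ge t$. The exponent of $n$ in Theorem~\ref{thm:main} is $O(\eps^{-2}\Gamma)$ for all $s$. It is $O(\eps^{-2}\log(2/\eps))$ for $s\ge1/\eps$, and it is $O(1/\eps)$ for $s\ge\eps^{-1}\ln(2/\eps)$.
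\end{corollary}
\begin{proof}
The function $\ln(s+1)/s$ is decreasing for real $s>0$. So $\ln\Gamma\le\eps^{-1}\ln2$ for $s\ge1$, and $\Gamma\le1+1/\eps$ for $s\ge1/\eps$. At $s=\eps^{-1}\ln(2/\eps)$ we have $s+1\le(2/\eps)^2$, so $\ln\Gamma\le2$ from that point on.
\end{proof}

\section{A Lower Bound on the List Size of NRT HRS Codes}

Equation~\eqref{eq:entropy} suggests why $\Gamma$ appears. It is the field size at which the $(s+1)^r$ possible vectors of prefix lengths just balance $\eps n$ linear conditions. To make this precise, we apply to polynomials with repeated roots the counting argument used for RS codes in~\cite{JH,BKR}.

\begin{lemma}\label{lem:pigeon}
Let $A=\lfloor n/2\rfloor$ and $1\le t\le A$. For every HRS code of length $n=rs$ and dimension $t$ over $\F_q$, some NRT ball of radius $n-A$ contains at least
\[
\frac{(s+1)^r}{(n+1)\,q^{A-t}}
\]
codewords.
\end{lemma}
\begin{proof}
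A product of symmetric unimodal polynomials with nonnegative coefficients is symmetric and unimodal~\cite{Sta}. So the coefficient of $z^A$ in $(1+z+\dots+z^s)^r$ is the largest one, and it is at least $(s+1)^r/(n+1)$. This coefficient counts the polynomials $F=\prod_j(X-\alpha_j)^{a_j}$ of degree $A$ with $0\le a_j\le s$. They are monic, so at least a fraction $q^{-(A-t)}$ of them have the same terms of degree at least $t$. Let $H$ be the sum of these common terms. For each such $F$, the polynomial $H-F$ lies in $\mathcal P(t-1)$, and its codeword is at distance $n-A$ from $EV_{\mathcal A}(H)$.
\end{proof}

\begin{theorem}\label{thm:exponent}
Let $s\ge1$ and $0<\eps<1$. Let $\Lambda(\eps,s)$ be the least $\Lambda\ge1$ with the following property: for every $r$, every $1\le t\le(1-\eps)n$ with $n=rs$, and every HRS code with these parameters over a finite field of characteristic $p\ge t$, each NRT ball of radius $\lfloor n-t-\eps n\rfloor$ contains at most $n^\Lambda$ codewords. Then, for an absolute constant $C$,
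\[
\frac{\eps^2}{48}\,(s+1)^{1/(\eps s)}\le\Lambda(\eps,s)\le\frac C{\eps^2}\,(s+1)^{1/(\eps s)} .
\]
\end{theorem}
\begin{proof}
The upper bound is Corollary~\ref{cor:ranges}. For the lower bound we may assume $\eps^2\Gamma>48$. Since $\Gamma\le2^{1/\eps}$, this forces $\eps<1/4$. It also forces $s<1/\eps$, because otherwise $\Gamma\le1+1/\eps$. In particular $\Gamma\ge6s$.

Take $r=\lfloor\Gamma/(6s)\rfloor$ and $n=rs$. Then $64<\Gamma/12\le n\le\Gamma/6$. By Bertrand's postulate there is a prime $p$ with $n\le p\le2n\le\Gamma/3$. Let $t=\lfloor n/2\rfloor-\lceil\eps n\rceil\ge1$, and take any $r$ distinct points of $\F_p$. The radius $\lfloor n-t-\eps n\rfloor$ equals $n-\lfloor n/2\rfloor$. By Lemma~\ref{lem:pigeon} and~\eqref{eq:entropy}, some ball of this radius contains at least
\[
\frac{\Gamma^{\eps n}}{(n+1)\,p^{\eps n+1}}\ge\frac{3^{\eps n}}{2n(n+1)}\ge n^{\eps^2n-3}
\]
codewords. The last step uses $\ln n\le\ln\Gamma\le1/\eps$. Hence $\Lambda(\eps,s)\ge\eps^2\Gamma/12-3\ge\eps^2\Gamma/48$.
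\end{proof}

Since the constants in Theorem~\ref{thm:main} are absolute, the gap may also tend to zero with the length. For rate close to $1/2$ and prime fields of nearly linear size, this locates to first order the distance from $n-t$ at which the lists become almost exponential.

\begin{corollary}
Fix $0<\delta<1$. Consider HRS codes over $\F_p$ with arbitrary evaluation points, where $n\to\infty$, $s=n^{o(1)}$ and $n\le p\le n^{1+o(1)}$. Put $g=r\ln(s+1)/\ln n$ and let $t=\lfloor n/2\rfloor-\lfloor(1-\delta)g\rfloor$. Then every ball of radius $n-t-(1+\delta)g$ contains at most $\exp(n^{1/(1+\delta)+o(1)})$ codewords, while some ball of radius $n-t-\lfloor(1-\delta)g\rfloor$ contains at least $\exp(n^{1-o(1)})$ codewords.
\end{corollary}
\begin{proof}
For $\eps=(1+\delta)g/n=o(1)$ we have $\Gamma=n^{1/(1+\delta)}$ and $1/\eps=n^{o(1)}$. So the first claim follows from Theorem~\ref{thm:main}. For the second, $p^{(1-\delta)g}=(s+1)^{(1-\delta+o(1))r}$ and $r=n^{1-o(1)}$. Lemma~\ref{lem:pigeon} therefore gives at least $(s+1)^{(\delta-o(1))r}$ codewords.
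\end{proof}

\section{Conclusion}

For bounded $t/p$, we have list decoded HRS codes from $n-t-\eps n$ NRT errors in time $n^{O(\eps^{-2}(s+1)^{1/(\eps s)})}\poly(\log q)$. Among list size bounds of the form $n^{\Lambda}$ valid for all lengths and all $p\ge t$, this exponent is optimal up to a factor polynomial in $1/\eps$. Two questions are not settled here. The first is whether, for $p\geq t$ and $s$ much smaller than $\eps^{-2}$, the list size is bounded by a function of $\eps$ alone. The second is whether every HRS code over a prime field can be decoded at a fixed gap in polynomial time when $t/p$ is unbounded.

\end{document}
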